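# Lower Bounds on the Internal Regret of Switching Portfolios and Other Mixture Strategies

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sequential decisions under multiplicative loss are often made by dividing wealth among many portfolio sequences that are fixed in advance. The switching portfolios of Kozat and Singer are such mixtures. We ask whether they can be improved to have small internal regret, the gain available in hindsight from always replacing one stock by another. We fix any number $m\ge3$ of stocks and consider $n$ trading days. With either Cover's portfolio or single stocks in each segment, we show that every weighting of the transition paths has worst-case internal regret linear in $n$. More generally, every mixture with regret $O((k+1)\ln n)$ against $k$ switches, for all $k$, has worst-case internal regret at least $n/(\ln n)^{O(1)}$. Every mixture whatsoever has worst-case internal regret $\Omega(n^\gamma)$ for each $\gamma<(m-2)/(4m-4)$. In contrast, a strategy that is not a mixture can combine the switching guarantee with bounded internal regret. Finally, for known $n$, we construct a mixture with internal regret $O(n\ln\ln n/\ln n)$.**

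***Index Terms*—Internal regret, lower bound, mixture, portfolio, switching, universal.**

## I. Introduction

In this paper, we study the limits of a standard method for making sequential decisions whose gains are compounded over time. The method spreads an initial weight over many candidate decision sequences and lets each weight grow with the performance of its candidate. In investing, the weight is money. When language models or Gaussian densities are combined online, the weight is a posterior probability and the method is Bayesian prediction.

Kozat and Singer [1] used this method to compete with every piecewise constant sequence of convex combinations, at a logarithmic cost per segment. Among their motivations were examples of Stoltz and Lugosi [2] concerning *internal regret*. A combination of language models has large internal regret if it would have done much better by always giving the trigram model the weight that it gave the bigram model. The examples in [2] consist of a few long regimes, which a switching algorithm can follow.

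This suggests that enough freedom to switch, with suitable weights, might remove internal regret altogether. We show that it cannot once there are three or more stocks or models. We then show that a polynomial obstruction applies to every mixture of sequences fixed in advance, whatever its prior or computational cost.

## II. Portfolios as Mixtures of Fixed Sequences

A market is a sequence of nonzero vectors $x[1],\ldots,x[n]\in\mathbb R_+^m$ of price relatives. A portfolio is a point of the probability simplex $\Delta\subset\mathbb R^m$. A sequential strategy chooses $p[t]\in\Delta$ from $x[1],\ldots,x[t-1]$ and earns the wealth $W=\prod_t p[t]^Tx[t]$.

We call a strategy a *mixture* if there is a probability distribution $Q$ on sequences $(b[1],\ldots,b[n])\in\Delta^n$ such that

$$p[t]=\frac{E_Q\big[b[t]\prod_{s<t}b[s]^Tx[s]\big]}{E_Q\big[\prod_{s<t}b[s]^Tx[s]\big]}.$$

Its wealth is $E_Q\prod_t b[t]^Tx[t]$. The prior $Q$ may depend on $n$, but not on the market. From any day onward, a mixture is again a mixture, with the current posterior as its prior.

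A *segment mixture* draws a partition $\mathcal T$ of the days into intervals, called a transition path, from a weighting $P$. It then draws one portfolio per interval, independently, from a distribution $\mu$. The algorithm of [1, Theorem 1] takes $\mu$ to be Dirichlet$(1/2,\ldots,1/2)$, as in Cover's portfolio [3]. The algorithm of [1, Theorem 2], applied to single stocks, takes $\mu$ uniform on the vertices of $\Delta$. If that algorithm is applied to constituents that themselves react to the market, it need not be a mixture in our sense.

Let $p^{j\to l}$ be the portfolio obtained from $p$ by moving all weight on stock $j$ to stock $l$. The internal regret [2] is

$$R_{\rm int}=\max_{j\ne l}\sum_{t=1}^n\ln\frac{p^{j\to l}[t]^Tx[t]}{p[t]^Tx[t]}.$$

The switching regret is

$$R_k=\max_{j_1,\ldots,j_n}\sum_{t=1}^n\ln x_{j_t}[t]-\ln W,$$

where the sequence of stocks changes at most $k$ times. We write $R^*_{\rm int}$ and $R^*_k$ for the suprema over markets with positive price relatives. Both are nonnegative. For fixed $m$, the two algorithms of [1] have $R_k^*=O((k+1)\ln n)$ for all $k$.

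Many weightings of transition paths have been proposed. Willems [4] and Shamir and Merhav [5] introduced those used in [1]. Singer [6] applied switching priors to portfolios, and Koolen and de Rooij [7] described a broad family of such priors by hidden Markov models. These works bound regret against sequences fixed in advance.

Internal regret is instead controlled by solving a fixed-point equation at each step [2], [8]. The earlier negative results known to us concern particular algorithms or restricted families. Stoltz and Lugosi [2] give examples for static investment strategies. For linear payoffs, Deng, Schneider and Sivan [9] exploit mean-based learners, and Arunachaleswaran, Collina and Schneider [10] use the approximate path independence of regularized leaders. Such learners are governed by cumulative payoffs. A general mixture may forget its past or anticipate cycles, and our lower bound has to cover these priors too.

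Our proof treats a mixture as a passive system, a viewpoint used for online learning in [11]. It is guided by Bode's principle [12] that a causal system whose gain falls quickly with frequency must have a large phase lag. We construct a market that turns this lag into internal regret. Our upper bound borrows the idea of averaging over time scales from the swap-regret algorithms of Dagan *et al.* [13] and Peng and Rubinstein [14].

Section III states the bounds. Section IV gives the constructions and proofs, and Section V concludes.

## III. Lower and Upper Bounds

We first treat arbitrary mixtures, then segment mixtures, and finally what remains achievable.

### A. Arbitrary Mixtures

*Theorem 1:* Fix $m\ge3$, $a>0$ and

$$0<\gamma<\frac{m-2}{4(m-1)}.$$

There are constants $c,T_*>0$ and $\eta\in(0,1)$ with the following property. Whenever $T=n/(k+1)\ge T_*$, there is a random market, with all price relatives in $[e^{-a},e^a]$, on which every mixture satisfies

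$$\mathbb E\Big[R_{\rm int}+\frac\eta m R_k\Big]\ge c\,(k+1)T^\gamma. \tag{1}$$

In particular, $R^*_{\rm int}+R^*_k\ge c(k+1)T^\gamma$. On the market for $k=0$, every mixture also satisfies $\mathbb E R_{\rm int}\ge cn^\gamma$.

The distribution of this market does not depend on the prior. Choosing $k$ gives the price of a switching guarantee.

*Corollary 1:* Fix $m$ and $\gamma$ as in Theorem 1, and consider one mixture for each $n$.

(a) If $R_k^*\le N(k+1)$ for all $k<n$, where $1\le N=o(n^\gamma)$, then $R^*_{\rm int}=\Omega(n/N^{1/\gamma-1})$.

(b) If $R_k^*\le A(k+1)\ln(en/(k+1))$ for all $k<n$ and a constant $A$, then $R^*_{\rm int}=\Omega(n)$.

Thus, any mixture that retains the guarantee of [1] has, for every $\epsilon>0$,

$$R^*_{\rm int}=\Omega\Big(n\big/(\ln n)^{\frac{3m-2}{m-2}+\epsilon}\Big).$$

### B. Arbitrary Weightings of the Transition Paths

For the construction of [1] itself, we need no assumption about switching regret.

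*Theorem 2:* Fix $m\ge3$ and $a>0$. Let $\mu$ be Dirichlet$(1/2,\ldots,1/2)$ or uniform on the vertices of $\Delta$. There are constants $c,n_0>0$ such that, for every $n\ge n_0$ and every weighting $P$, the segment mixture has

$$R_{\rm int}\ge cn$$

on some market with all price relatives in $[e^{-a},e^a]$.

The order $n$ is exact, since every strategy has $R_{\rm int}\le2an$ on such markets. The restriction $m\ge3$ is necessary. For two stocks, $R_{\rm int}=R_0$, which uniform buy-and-hold keeps at most $\ln2$.

### C. What Can Be Achieved

Dependence between segments permits sublinear internal regret.

*Theorem 3:* Fix $m\ge2$. There are constants $C,T_*$ such that, whenever $T=n/(k+1)\ge T_*$, some mixture depending on $n$ and $k$ satisfies

$$\sum_{t=1}^n\ln\frac{q[t]^Tx[t]}{p[t]^Tx[t]}\le Cn\,\frac{\ln\ln T}{\ln T} \tag{2}$$

on every market. Here $q[t]$ may be any sequence of portfolios with at most $k$ switches, or $q[t]=Ap[t]$ for any fixed column-stochastic matrix $A$. In particular, (2) bounds both $R_k$ and $R_{\rm int}$.

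Theorem 3 does not assert logarithmic switching regret. That guarantee can be combined with bounded internal regret by leaving the class of mixtures, using the fixed-point construction of [2].

To see this on markets with positive price relatives, let $\tilde b$ be an algorithm of [1]. Before day $t$, let $W^0$ be its wealth and let $W^{jl}$ be the wealth of $p^{j\to l}$. Choose $p[t]$ as a fixed point of

$$p\mapsto\frac{W^0\tilde b[t]+\sum_{j\ne l}W^{jl}p^{j\to l}}{W^0+\sum_{j\ne l}W^{jl}}.$$

By induction, the wealth of $p$ is the average of these $m^2-m+1$ wealths. Its internal regret and its regret against $\tilde b$ are therefore both at most $\ln(m^2-m+1)$.

## IV. Construction of the Markets and of the Portfolio

We place the stocks on a circle. Let $\xi=e^{2\pi i/m}$, and associate with each portfolio the number $\hat b=\sum_{j=1}^m b_j\xi^j$. A complex sequence $g$ defines the market

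$$x_j[t]=\exp\big(\operatorname{Re}(g_t\bar\xi^{\,j})\big).$$

Jensen's inequality and Hoeffding's lemma give

$$0\le\ln b^Tx[t]-\operatorname{Re}\big(g_t\overline{\hat b}\big)\le|g_t|^2/2. \tag{3}$$

For any interval of days, define

$$G=\sum_t g_t,\qquad V=\sum_t|g_t|^2,\qquad H=\sum_t g_t\overline{\hat p[t]}.$$

Fix $0<\nu<1/2-1/m$. Since $\arg(\bar\xi-1)=-\pi/2-\pi/m$, we can fix a small $\eta\in(0,1)$ such that $\lambda=\bar\xi-1-\eta$ satisfies

$$|\arg(\lambda-\eta)|<\pi(1-\nu),\qquad \eta/|\lambda|\le1/10.$$

Take $G,V,H$ over all $n$ days. We apply (3) and sum over the replacements $j\to j+1$ modulo $m$, and then over all replacements into a fixed stock $l$. This gives

$$mR_{\rm int}\ge\operatorname{Re}((\bar\xi-1)H)-mV/2, \tag{4}$$

$$(m-1)R_{\rm int}\ge\operatorname{Re}(G\bar\xi^{\,l})-\operatorname{Re}H-(m-1)V/2.$$

Hence, with $m'=m+\eta(m-1)$, for every $l$,

$$m'R_{\rm int}\ge\operatorname{Re}(\lambda H)+\eta\operatorname{Re}(G\bar\xi^{\,l})-mV. \tag{5}$$

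The next three lemmas concern an arbitrary mixture on a window of days $1,\ldots,\tau$. We write $E$ for expectation under its prior and put

$$f_t=E\hat b[t],\qquad \beta_t=\hat b[t]-f_t,$$

so that $|\beta_t|\le2$. Constants in these lemmas depend only on $m,\nu,\eta$.

*Lemma 1:* Suppose $\|g\|_1\le1$, and let $X_t=\sum_{s<t}\bar g_s\beta_s$. Then

$$H=\sum_tg_t\bar f_t+D(g)+D'(g)+O\Big(\sum_t|g_t|E|X_t|^2+\|g\|_1V\Big),$$

where

$$D(g)=\frac12E\sum_{s<t}g_t\bar g_s\bar\beta_t\beta_s,\qquad D'(g)=\frac12E\sum_{s<t}g_tg_s\bar\beta_t\bar\beta_s.$$

*Proof:* By (3), the likelihood before day $t$ is proportional to $Z=\exp(\operatorname{Re}X_t+\varepsilon)$, where $0\le\varepsilon\le V/2$. Since $|X_t|\le2$,

$$Z=1+\operatorname{Re}X_t+O(|X_t|^2+V).$$

Also $EX_t=0$, so $1\le EZ\le1+O(E|X_t|^2+V)$. Therefore

$$\hat p[t]-f_t=\frac{E[\beta_tZ]}{EZ}=E[\beta_t\operatorname{Re}X_t]+O(E|X_t|^2+V).$$

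Conjugate, multiply by $g_t$, and sum over $t$. ∎

We next choose the correlations of the market. Set

$$\zeta=\exp\Big(\frac{i\arg(\lambda-\eta)}{2(1-\nu)}\Big),$$

so that $\operatorname{Re}\zeta>0$. Let $S>0$ have density $s^{-\nu}e^{-s}/\Gamma(1-\nu)$, and put $z=e^{-\zeta S}$. For $u\ge0$,

$$\mathbb E_z z^u=(1+\zeta u)^{\nu-1}=:C_\zeta(u).$$

For $\ell\le\tau$, define

$$y_t=\sum_{s<t}z^{t-s}\beta_s,\qquad B_\ell=\sum_{s<t\le\ell}C_\zeta(t-s)\bar\beta_t\beta_s,$$

$$Y_\ell=\mathbb E_z\Big[(1-|z|)\sum_{t\le\ell}|y_t|^2+|y_{\ell+1}|^2\Big].$$

*Lemma 2:* For every sequence with $|\beta_t|\le2$,

$$\operatorname{Re}B_\ell\ge\tfrac12Y_\ell-2\ell,\qquad \operatorname{Re}(\lambda B_\ell)\ge\tfrac\eta2Y_\ell-C\ell.$$

*Proof:* We have $y_1=0$ and $y_{t+1}=z(y_t+\beta_t)$. Taking squared moduli and summing gives

$$2\operatorname{Re}\sum_{t\le\ell}\bar\beta_ty_t+\sum_{t\le\ell}|\beta_t|^2=(|z|^{-2}-1)\sum_{t\le\ell+1}|y_t|^2+|y_{\ell+1}|^2.$$

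Averaging over $z$ proves the first inequality. The same identity with $\bar z$ in place of $z$ gives

$$\operatorname{Re}\sum_{s<t\le\ell}C_{\bar\zeta}(t-s)\bar\beta_t\beta_s\ge-2\ell.$$

Our choice of $\zeta$ ensures that $(\lambda-\eta)\zeta^{\nu-1}=|\lambda-\eta|\,\bar\zeta^{\,\nu-1}$. Hence, for $u\ge1$,

$$(\lambda-\eta)C_\zeta(u)=|\lambda-\eta|\,C_{\bar\zeta}(u)+O(u^{\nu-2}).$$

The error is summable in $u$, so $\operatorname{Re}((\lambda-\eta)B_\ell)\ge-C\ell$. Adding $\eta$ times the first inequality proves the second. ∎

We realize these correlations by spirals. Given $z$ and $1\le d\le\ell$, let $h_t=\bar z^{\,d-t}$ for $t\le d$, and $h_t=0$ afterwards. Give this spiral the weight $w_d=1-|z|^2$ if $d<\ell$, and $w_\ell=1$. Since $\sum_{d=t}^\ell w_d|z|^{2(d-t)}=1$,

$$\sum_{d\le\ell}w_d\,h_t\bar h_s=z^{t-s},\qquad s\le t\le\ell. \tag{6}$$

Consequently,

$$\mathbb E_z\sum_dw_d\|h\|_2^2=\ell,\qquad \mathbb E_z\sum_dw_dD(h)=\tfrac12EB_\ell. \tag{7}$$

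*Lemma 3:* There is $a_0\in(0,1]$ such that, for all $0<a\le a_0$ and $\tau\ge1$, some random $g\in\mathbb C^\tau$ with mean zero and $\|g\|_1\le a$ satisfies

$$\mathbb E|G|^2\ge ca^2,\qquad \mathbb EV\le Ca^2\tau^{-\nu},$$

and, for every mixture,

$$\mathbb E\operatorname{Re}(\lambda H)\ge-Ca^2\tau^{-\nu}.$$

*Proof:* Let $L=\min\{\tau,(1-|z|)^{-1}\}$, so that $\|h\|_1\le L$. Define a finite measure on triples $(\ell,z,d)$ by

$$\mathcal M[F]=\frac1\tau\sum_{\ell\le\tau}\mathbb E_z\sum_{d\le\ell}w_dF,\qquad \Lambda=\mathcal M[L^2].$$

Draw a triple with density $L^2/\Lambda$ relative to $\mathcal M$. Draw $\omega$ independently and uniformly from the unit circle, and set $g=a\omega h/L$.

We first estimate $\Lambda$. We have $\sum_dw_d\le1+2\tau(1-|z|)\le3\tau/L$. Also $L\le\min\{\tau,1+C/S\}$, and $S$ has density at most $Cs^{-\nu}$. Thus

$$\Lambda\le3\tau\,\mathbb E_zL\le C\tau^{1+\nu}.$$

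Since $|\arg C_\zeta(u)|\le\pi(1-\nu)/2$, we have $\operatorname{Re}C_\zeta(u)\ge c(1+u)^{\nu-1}$. By (6),

$$\mathbb E|G|^2=\frac{a^2}{\Lambda\tau}\sum_{\ell\le\tau}\sum_{s,t\le\ell}\operatorname{Re}C_\zeta(|t-s|)\ge\frac{ca^2\tau^{1+\nu}}\Lambda.$$

This proves the first claim. Because $|G|\le a$, it also shows that $\Lambda\ge c\tau^{1+\nu}$. By (7), $\mathbb EV\le a^2\tau/\Lambda$, which proves the second claim.

For the third claim, apply Lemma 1. Averaging over $\omega$ removes the linear term and $D'$. Put $Y=\tau^{-1}\sum_{\ell\le\tau}EY_\ell$. Lemma 2 and (7) give

$$\mathbb E\operatorname{Re}(\lambda D(g))\ge\frac{a^2}\Lambda\Big(\frac\eta4Y-C\tau\Big).$$

For $t\le d$ we have $|X_t|=|g_t||y_t|$. Using $|h_t|^3\le|h_t|^2$ and (6),

$$\mathbb E\sum_t|g_t|E|X_t|^2\le\frac{a^3}{\Lambda\tau}\sum_{\ell\le\tau}E\,\mathbb E_z\Big[\frac1L\sum_{t\le\ell}|y_t|^2\Big]\le\frac{a^3}\Lambda Y.$$

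The last step uses $1/L\le(1-|z|)+1/\tau$ together with

$$\frac1\tau\sum_{\ell\le\tau}\sum_{t\le\ell}|y_t|^2\le\sum_{\ell\le\tau}|y_{\ell+1}|^2.$$

For small $a_0$, this error is absorbed by the term $a^2\eta Y/(4\Lambda)$. The remaining terms are $O(a^2\tau/\Lambda)=O(a^2\tau^{-\nu})$. ∎

*Proof of Theorem 1:* Take $\nu=\gamma/(1-2\gamma)$, which is less than $1/2-1/m$. We may assume $a\le a_0$, and constants may now depend on $a$. For a small constant $\delta\in(0,1)$, put

$$\tau=\lfloor T^{1-2\gamma}\rfloor,\qquad J=\lfloor\delta T^{2\gamma}\rfloor.$$

The market consists of $k+1$ epochs, each made of $J$ independent windows from Lemma 3. Set $g_t=0$ on the remaining days.

Let $G^{(r)}$ be the sum of $g$ over epoch $r$. For any complex $G$, we have $\max_l\operatorname{Re}(G\bar\xi^{\,l})\ge|G|/2$. Holding the best stock of each epoch therefore gives

$$R_k\ge\frac12\sum_r|G^{(r)}|-\operatorname{Re}H-V/2.$$

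Together with (4), this yields

$$mR_{\rm int}+\eta R_k\ge\operatorname{Re}(\lambda H)+\frac\eta2\sum_r|G^{(r)}|-mV. \tag{8}$$

Each $G^{(r)}$ is a sum of $J$ independent, bounded, centered variables. Its second moment is at least $cJ$, and its fourth moment is at most $CJ^2$. Hölder's inequality gives $\mathbb E|G^{(r)}|\ge c\sqrt J$.

Apply Lemma 3 to each window, conditionally on the earlier ones. For large $T$, the expectation of the right side of (8) is at least

$$(k+1)\big(c\sqrt J-CJ\tau^{-\nu}\big)\ge(k+1)T^\gamma\big(c'\sqrt\delta-C'\delta\big).$$

A sufficiently small $\delta$ proves (1). When $k=0$, inequality (5) with the best $l$ bounds $m'R_{\rm int}$ below by the right side of (8). This proves the last assertion. ∎

*Proof of Corollary 1:* Given $1\le T_1\le n$, take $k+1=\lfloor n/T_1\rfloor$, so that $T_1\le T\le2T_1$.

For (a), let $T_1=\max\{1,T_*,(2N/c)^{1/\gamma}\}$. Theorem 1 gives $R^*_{\rm int}\ge N(k+1)\ge Nn/(2T_1)$.

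For (b), choose a constant $T_1\ge\max\{1,T_*\}$ such that $cT^\gamma\ge A\ln(eT)+1$ for all $T\ge T_1$. Then $R^*_{\rm int}\ge k+1\ge n/(2T_1)$. ∎

*Proof of Theorem 2:* Define $\kappa$ by $\bar\kappa=-\eta/\lambda$, and let $r=|\kappa|\in(0,1/10]$. Put

$$H'=H-\bar\kappa G=\sum_tg_t\overline{(\hat p[t]-\kappa)},\qquad K=m+3+1/r.$$

Inequality (5) with $l=m$ becomes $m'R_{\rm int}\ge\operatorname{Re}(\lambda H')-mV$.

We will choose an even integer $\tau$ and then $\sigma\in(0,a]$, both independent of $P$ and $n$, with $2\sigma\sqrt\tau+K\sigma^2\le1$. We construct successive windows of $\tau$ days, each satisfying

$$V=\sigma^2,\qquad \operatorname{Re}H'\ge K\sigma^2,\qquad \operatorname{Re}(\lambda H')\ge K\sigma^2. \tag{9}$$

With $g_t=0$ on the remaining days, this gives $m'R_{\rm int}\ge(K-m)\sigma^2\lfloor n/\tau\rfloor$, as required. Suppose that (9) holds for all windows through day $t$.

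*Step 1: The posterior does not concentrate at $\kappa$.* We claim that it satisfies

$$\Pr\big(|\hat b[t+1]-\kappa|\ge r\big)\ge\rho \tag{10}$$

for some $\rho>0$ depending only on $m$ and $r$. For the vertex prior, this probability is one.

Consider the Dirichlet prior. The image of $\Delta$ under $b\mapsto\hat b$ contains the disk of radius $1/2$ about zero. By compactness, every open disk of radius $r$ whose center has modulus at most $4r$ has prior mass at least some $\mu_0>0$.

For $s\le t+1$, let $G_s,V_s,H'_s$ be the sums over days $s,\ldots,t$. Call $s$ *bad* if $V_s>1$ and $|G_s|<V_s/(2r)$.

Condition on the segment containing day $t+1$ having started at a time $s$ that is not bad. Its portfolio then has distribution proportional to $\mu(db)\prod_{u=s}^tb^Tx[u]$. Let $U$ be the open disk of radius $r$ about $\kappa$. Let $U'$ be its translate by $3r$ in the direction of $G_s$, with any direction if $G_s=0$. By (3), the likelihood at any point over $U'$, divided by that at any point over $U$, is at least

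$$e^{r|G_s|-V_s/2}\ge e^{-1/2}.$$

The conditional probability that $\hat b\notin U$ is therefore at least $\mu_0/3$.

If bad times exist, let $s$ be the latest one. We use (9) on the complete windows in $[s,t]$, and $2\sigma\sqrt\tau+K\sigma^2\le1$ on the partial window. This gives $\operatorname{Re}H'_s\ge KV_s-1$. If the current segment started at or before $s$, then $b$ is constant on $[s,t]$. By (3), the posterior probability of this event is at most

$$\exp\big(2|G_s|+V_s/2-\operatorname{Re}H'_s\big)\le\exp\big((1/r+1/2-K)V_s+1\big)<\tfrac12.$$

Thus (10) holds with $\rho=\mu_0/6$.

*Step 2: A partial sum over the next window is large.* Renumber the days of that window as $1,\ldots,\tau$, and let $E$ refer to the current posterior. Condition on the transition path and on $b[1]$. The mean of $\hat b[u]-\kappa$ equals $\hat b[1]-\kappa$ until the next transition. Afterwards it equals $-\kappa$, because $E_\mu\hat b=0$.

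This conditional mean is constant on at least one half of the window. On the event in (10), its modulus is at least $r$. Hence the sums $S_1,S_2$ of $\hat b[u]-\kappa$ over the two halves satisfy

$$E(|S_1|^2+|S_2|^2)\ge\rho r^2\tau^2/4.$$

Now $|S_1|^2+|S_2|^2\le3|S_1|^2+2|S_1+S_2|^2$. So, for $\ell=\tau/2$ or $\ell=\tau$,

$$E\Big|\sum_{u\le\ell}(\hat b[u]-\kappa)\Big|^2\ge(4\epsilon\tau)^2,\qquad \epsilon=r\sqrt{\rho/320}. \tag{11}$$

*Step 3: Choice of the window.* Suppose first that $|f_u-\kappa|\ge\epsilon$ for some $u$. Let $g$ vanish except on day $u$, where $|g_u|=\sigma$. Then $H'=g_u\overline{(f_u-\kappa)}$. Choose the phase of $g_u$ so that $\arg H'=-\frac12\arg\lambda$. Both real parts in (9) are then at least $c\epsilon\sigma$, which suffices for small $\sigma$.

Otherwise, (11) gives $E|\sum_{u\le\ell}\beta_u|^2\ge(3\epsilon\tau)^2$. If $S\le\epsilon/\tau$, then $|z^u-1|\le\epsilon$ for all $u\le\tau$, and so $E|y_{\ell+1}|^2\ge(\epsilon\tau)^2$. This event has probability at least $c\tau^{\nu-1}$, where $c$ now depends on $\epsilon$. Thus $EY_\ell\ge c\tau^{1+\nu}$.

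Put $D_0=EB_\ell/(2\ell)$. By Lemma 2, both $\operatorname{Re}D_0$ and $\operatorname{Re}(\lambda D_0)$ are at least $c\tau^\nu-C$. Fix $\tau$ so that this is at least $K+1$.

By (7), $D_0$ is an average of values of $D$ on unit vectors. The Toeplitz–Hausdorff theorem [15] states that, for any complex square matrix $A$, the compact set $\{h^*Ah:\|h\|_2=1\}$ is convex. Hence some unit vector $h$ has $D(h)=D_0$.

Take $g=\sigma\omega h$ with $|\omega|=1$. Lemma 1 gives $H'=F(\omega)+O(\sigma^3\tau^{3/2})$, where

$$F(\omega)=\sigma^2D_0+\sigma\omega\sum_uh_u\overline{(f_u-\kappa)}+\sigma^2\omega^2D'(h).$$

Let $s\ge1$ be the largest real number such that $F$ takes the value $s\sigma^2D_0$ on the closed unit disk. Either $F$ is constant, or the open mapping theorem shows that this value is taken on the unit circle. In both cases we can choose $|\omega|=1$ with $F(\omega)=s\sigma^2D_0$.

For sufficiently small $\sigma$, uniformly over posteriors, (9) follows. This completes the induction. ∎

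*Proof of Theorem 3:* Let $M$ be the largest integer with $M^{6M+1}\le T$. Then $M\ge c\ln T/\ln\ln T$, and we may assume that $M$ is large in terms of $m$.

For $j=0,\ldots,M$, divide the days into consecutive level-$j$ blocks of length $M^{6j}$, the last possibly shorter. Let $\mathbf 1$ be the all-ones vector, and define the prior by

$$b[t]=\frac1{M+1}\Big(\frac{\mathbf 1}m+\sum_{j=1}^Mv_j[t]\Big).$$

Here $v_j[t]\in\Delta$ is constant on level-$j$ blocks. Its values are independent across blocks and levels, with density proportional to $\exp(-N_j\|v\|_2^2/2)$, where $N_j=M^{6j-2}$.

*Step 1: A wealth bound.* Let $v_j^*[t]\in\Delta$ be any sequences that are constant on level-$j$ blocks, and put

$$b^*[t]=\frac1{M+1}\sum_{j=1}^Mv_j^*[t]+\frac3M\mathbf 1,\qquad \theta=\frac{3m}M.$$

Suppose that every block value lies in $(1-2\theta)v_j^*+\theta\mathbf 1/m+\theta\Delta$. Then $b[t]\ge(1-2\theta)b^*[t]$ coordinatewise. For one level-$j$ block, this condition has probability at least $\theta^{m-1}e^{-N_j/2}$. There are at most $2n/M^{6j}$ such blocks. Therefore

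$$\ln W\ge\sum_t\ln b^*[t]^Tx[t]-Cn/M. \tag{12}$$

Let $q$ have at most $k$ switches. Take every $v_j^*=q$ on the level-$M$ blocks where $q$ is constant, and $v_j^*=\mathbf 1/m$ on the others. Then $b^*\ge q$ on blocks of the first kind, and $b^*\ge q/m$ on the rest. The additional loss is at most $kM^{6M}\ln m\le(n/M)\ln m$. This proves (2) for $q$.

*Step 2: Posterior means move slowly.* We use the following inequality of Brascamp and Lieb [16]. If a density on Euclidean space is proportional to $e^{-y^TBy/2}$ times a log-concave function, with $B$ positive definite, then its covariance matrix is at most $B^{-1}$.

The likelihood is log-concave in the block values, since it is a product of positive affine functions. The inequality thus applies, on the affine hull of the product of simplices, to every posterior and all its exponential tilts. Hence a level-$j$ block value $v$ satisfies, for every vector $\alpha$,

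$$\ln E\,e^{\alpha^T(v-Ev)}\le\frac{\|\alpha\|_2^2}{2N_j}.$$

Suppose that another distribution, with expectation $E'$, has density at most $e^L$ relative to this posterior. Jensen's inequality gives

$$\alpha^T(E'v-Ev)\le L+\frac{\|\alpha\|_2^2}{2N_j}.$$

Optimizing over $\alpha$ yields $\|E'v-Ev\|_2\le\sqrt{2L/N_j}$.

Every coordinate of $b[t]$ is at least $1/(m(M+1))$. One day therefore multiplies the posterior density by at most $m(M+1)$. Within a level-$(j-1)$ block, the posterior mean of $v_j[t]$ moves in $\ell_1$ norm by at most

$$\sqrt{2m\ln(m(M+1))/M^4}\le1/M.$$

*Step 3: Replacing stocks.* Let $q_j[t]$ be the posterior mean of $v_j[t]$ at the start of the level-$(j-1)$ block containing $t$. For a column-stochastic matrix $A$, Step 2 gives, coordinatewise,

$$Ap[t]\le\frac1{M+1}\sum_{j=2}^MAq_j[t]+\frac3M\mathbf 1.$$

The last term covers the uniform component, level 1, and the movement of the means. Each $Aq_j$ is constant on level-$(j-1)$ blocks. Take $v_{j-1}^*=Aq_j$ for $j\ge2$, and $v_M^*=\mathbf 1/m$. Then $Ap[t]\le b^*[t]$, and (12) proves (2). ∎

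## V. Conclusion

We asked whether switching portfolios can be improved to control internal regret when there are at least three stocks. With Cover's portfolio or single stocks in each segment, every weighting of the transition paths has linear internal regret in the worst case. Any other mixture that retains a logarithmic cost per switch can save at most a polylogarithmic factor. A fixed-point strategy retains that cost with bounded internal regret, so the obstruction lies in mixing sequences that are fixed in advance.

Without a switching guarantee, the best worst-case internal regret of a mixture is $\Omega(n^\gamma)$ for every $\gamma<(m-2)/(4m-4)$, and is $O(n\ln\ln n/\ln n)$. We have not determined its exact order.
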